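\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Equilibria Switching of Competing Epidemics under Degree-Targeted Curing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two competing epidemics are cured at one common rate, the network equilibrium switches at most twice as curing becomes cheaper. We ask what remains of this bound when the curing rate depends on the degree $k$ of a node. We use the degree-based mean-field SIS model, with a treatment that acts equally on all strains. For $n\geq2$ strains and curing rates proportional to $k^\alpha$, we determine the largest number of switches under optimal curing, over all degree distributions, strain parameters and convex costs. It is $n$ if $\alpha=0$, and three if $n=2$ and $0<\alpha\leq1$. In every other case it is unbounded, even with linear costs. We also let the operator optimize the rate of each degree separately. For any finite sequence of strain labels, we construct a network and nearly identical strains for which the optimal strategy leaves these strains as sole survivors, in the given order, as the price of curing falls. An example with two degrees illustrates the return of an eliminated strain.
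\end{abstract}

\begin{IEEEkeywords}
Targeted curing, Competing epidemics, Equilibria switching, Complex networks
\end{IEEEkeywords}

\section{Introduction}
Diseases and computer viruses often circulate as several strains that compete for the same hosts. A treatment can change the outcome of this competition even if it does not distinguish between the strains, because an additional curing rate takes more from a long infection than from a short one. An operator whose treatment is becoming cheaper therefore needs to predict which strains will remain, and whether an eliminated strain can become established again.

Chen, Huang, Zhang and Zhu \cite{chen} studied this problem for two susceptible-infected-susceptible (SIS) epidemics in the degree-based mean-field (DBMF) model. If all nodes and both strains receive the same curing rate, the optimally controlled network switches equilibrium at most twice \cite[Corollary 5]{chen}. One strain may replace the other, and then both disappear. They mention degree-dependent control and set it aside for reasons of practicality and fairness. Targeting by degree is, however, a standard way to fight a single epidemic on a heterogeneous network \cite{dezso,borgs}.

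This work asks how many switches are possible under targeted curing. Let a node of degree $k$ be cured at rate $uk^\alpha$, where the effort $u$ is chosen optimally. Let $N(n,\alpha)$ be the supremum, over networks, sets of $n\geq2$ strains and convex costs, of the number of times that the set of surviving strains changes as the price falls. The bound of \cite{chen} reads $N(2,0)=2$. We prove that
\begin{equation}\label{table}
N(n,\alpha)=\begin{cases}
n, & \alpha=0,\\
3, & n=2\ \text{and}\ 0<\alpha\leq1,\\
\infty, & \text{otherwise.}
\end{cases}
\end{equation}

Our contributions, all within the DBMF model, are the following.
\begin{enumerate}
\item For two strains, we prove that an eliminated strain never returns if the curing rate is nondecreasing in the degree and the rate per link is nonincreasing. This holds on every network and gives at most three switches.
\item For $\alpha\notin[0,1]$ and linear costs, we realize every finite sequence of sole survivors under optimal curing, using a suitable network and nearly identical strains. A version for prescribed strains holds along increasing efforts that need not be optimal.
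\item For $0<\alpha\leq1$ and linear costs, we construct systems of three strains in which one strain returns arbitrarily often.
\item We show that every finite sequence of sole survivors also occurs, again for a suitable network and nearly identical strains, when each degree receives its own optimal rate.
\end{enumerate}

\subsection{Related Work}
The DBMF model goes back to \cite{psv}. For a single strain, curing rates proportional to $k^\alpha$ were proposed in \cite{dezso}, and rates proportional to the degree were analyzed in \cite{borgs}. Optimal and selfish choices of degree-dependent rates were studied in \cite{hchen} and \cite{hota}. In particular, \cite{hota} shows that selfish nodes of high degree may forgo curing. A similar feature of the social optimum drives our Theorem \ref{free}.

Competitive exclusion among many DBMF strains is treated in \cite{yang}, and Lyapunov functions for other rank-one multi-strain models are given in \cite{avram}. Heterogeneous bi-virus networks admit coexistence \cite{liu,ye}. Recently, \cite{gracy} showed that raising the gain of a feedback treatment can turn exclusion into coexistence. To our knowledge, the number of such changes has been determined only in the uniform case of \cite{chen}.

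Repeated reversals of dominance are known for reaction-diffusion competition, where the varying parameter is a diffusion rate \cite{hutson} or the hostility of the boundary \cite{cantrell}. We borrow from \cite{hutson} the device of perturbing identical competitors; see \cite{madec} for its use with SIS strains. Our setting differs in that the heterogeneous environment is the control itself, which has to minimize a cost. Coexistence across differently treated classes is a niche effect of the kind described by Levene \cite{levene}. The logarithmic potential in Section \ref{equi} is of the type used for his model, and the entropy function is modeled on \cite{horn}. Both serve here as tools.

\subsection{Organization of the Paper}
Section \ref{form} defines the control problems, and Section \ref{equi} identifies the long-run state. Section \ref{design} treats the unrestricted optimal strategy. Section \ref{switch} proves \eqref{table}. An example and concluding remarks follow in Sections \ref{example} and \ref{concl}.

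\section{Problem Formulation}\label{form}
A network is a distribution $P(k)>0$ on a finite set $\mathcal K$ of positive integer degrees, with mean $\langle k\rangle$. We write $w_k:=kP(k)/\langle k\rangle$. Any positive weights $w_k$ of sum one define a network through $P(k)\propto w_k/k$.

Strain $i\in\{1,\dots,n\}$ has spreading rate $\zeta_i>0$ and recovery rate $\gamma_i>0$. A control $\mathbf u=(u_k)\in\mathbb R_+^{\mathcal K}$ cures nodes of degree $k$ at rate $u_k$. The density $I_{i,k}$ of such nodes carrying strain $i$ obeys
\begin{equation}\label{dyn}
\dot I_{i,k}=-(\gamma_i+u_k)I_{i,k}+\zeta_ikS_k\Theta_i,
\end{equation}
where $S_k:=1-\sum_iI_{i,k}$ and $\Theta_i:=\sum_kw_kI_{i,k}$. Initial states satisfy $I_{i,k}\geq0$, $S_k\geq0$ and $\Theta_i>0$ for every $i$. Thus all strains are assumed to be available, for instance by reintroduction, whenever a new control is adopted.

Section \ref{equi} shows that the severity $\sum_kP(k)(1-S_k)$ tends to a limit $\bar I(\mathbf u)$, which is continuous in $\mathbf u$ and independent of the initial state. It also defines \emph{regular} controls, for which the whole state has a unique limit, and their sets $A(\mathbf u)$ of surviving strains. Regularity excludes ties between strains, which are also excluded in \cite{chen}.

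In the first control problem, a profile $a_k>0$ is fixed and $u_k=ua_k$. At price $\kappa>0$ the operator solves
\[
(\mathrm{OP1}):\quad\min_{u\geq0}\ \kappa c_1(u)+c_2\big(\bar I(u)\big).
\]
Here $c_1,c_2$ are continuously differentiable, convex, strictly increasing, and zero at zero. \emph{Linear costs} means that both are the identity. In the second problem, all rates are free:
\[
(\mathrm{OP2}):\quad\min_{\mathbf u\geq0}\ \kappa\sum_kP(k)u_k+\bar I(\mathbf u).
\]
Both objectives are continuous and coercive, so minimizers exist.

\begin{definition}[Switching Number]
An optimal path is a finite sequence of regular minimizers $u^0,u^1,\dots$ of (OP1) at strictly decreasing prices. A switch is an index $j$ with $A(u^j)\neq A(u^{j-1})$. We denote by $N(n,\alpha)$ the supremum of the number of switches for $a_k=k^\alpha$, over all networks, sets of $n$ strains, costs and optimal paths.
\end{definition}

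\section{Network Equilibrium and Stability Analysis}\label{equi}
\subsection{The Long-Run State}
Let $\psi_i(v):=\zeta_i/(\gamma_i+v)$. For $\Theta\in\mathbb R_+^n$, put
\begin{align*}
S_k(\Theta)&:=\Big(1+k\sum_i\psi_i(u_k)\Theta_i\Big)^{-1},\\
R_i(\Theta)&:=\sum_kw_kk\psi_i(u_k)S_k(\Theta),\qquad T_i:=R_i(0).
\end{align*}
Through $I_{i,k}=k\psi_i(u_k)\Theta_iS_k$, the equilibria of \eqref{dyn} correspond to the solutions of $\Theta_i(1-R_i)=0$, $1\leq i\leq n$. An equilibrium is \emph{saturated} if also $R_i\leq1$ for all $i$. A control is regular if it has exactly one saturated equilibrium, and then $A(\mathbf u):=\{i:\Theta_i>0\}$. If $A(\mathbf u)=\{i\}$, we call strain $i$ the \emph{sole survivor}.

\begin{proposition}\label{state}
Saturated equilibria exist. They all have the same vector $(S_k)$, which depends continuously on the control and the strain parameters. Every solution of \eqref{dyn} approaches the set of saturated equilibria. If the $\gamma_i$ are distinct and $\mathbf u$ has at least $n$ distinct entries, then $\mathbf u$ is regular.
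\end{proposition}

\begin{proof}
The function $\Phi(\Theta):=-\sum_kw_k\ln S_k(\Theta)-\sum_i\Theta_i$ is concave, tends to $-\infty$ at infinity, and has partial derivatives $R_i-1$. Its maximizers on $\mathbb R_+^n$ are therefore exactly the saturated equilibria. By strict concavity of the logarithm, they share the values $1/S_k$. They lie in $[0,1]^n$ and are defined by closed conditions, so uniqueness of $(S_k)$ gives its continuity. Under the last hypothesis, the Cauchy matrix $(1/(\gamma_i+u_k))$ has rank $n$, so $(S_k)$ determines $\Theta$.

Along a solution, all $I_{i,k}$ and $S_k$ are positive for $t>0$. Consider the bounded function
\[
V:=\sum_kw_k\Big[S_k\ln S_k+\sum_iI_{i,k}\ln\frac{I_{i,k}}{k\psi_i(u_k)\Theta_i}\Big]+\sum_i\Theta_i.
\]
With $J_{i,k}:=k\psi_i(u_k)\Theta_iS_k$, we have
\[
\frac{\partial V}{\partial I_{i,k}}=w_k\ln\frac{I_{i,k}}{J_{i,k}},\quad
\dot I_{i,k}=(\gamma_i+u_k)(J_{i,k}-I_{i,k}).
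\]
Since $I$ and $J$ are bounded, $\dot V\leq-c\|\dot I\|^2$ for some $c>0$. Thus $\dot I$ is square integrable and uniformly continuous, and so it tends to zero. The limit set is therefore a connected set of equilibria.

An equilibrium is saturated for the subsystem of strains present in it. Hence equilibria have only finitely many vectors $(S_k)$, and $(S_k(t))$ converges. Finally, $Z_i:=\sum_kw_kI_{i,k}/(\gamma_i+u_k)$ is comparable to $\Theta_i$ and satisfies
\[
\dot Z_i=\Theta_i\Big(\sum_kw_kk\psi_i(u_k)S_k(t)-1\Big).
\]
If $R_i>1$ in the limit, $Z_i$ would grow exponentially, which is impossible. So every limit point is saturated.
\end{proof}

\subsection{Invasion Conditions}
Let $d_{i,k}:=(\gamma_i+u_k)/(\zeta_ik)$. If $T_i\leq1$, strain $i$ alone settles at $\Theta_i=\theta_i:=0$. Otherwise it settles at the unique $\theta_i>0$ for which
\begin{equation}\label{solo}
p_{i,k}:=\frac{w_k}{\theta_i+d_{i,k}}\quad\text{satisfies}\quad\sum_kp_{i,k}=1.
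\end{equation}
Its densities are $\theta_i/(\theta_i+d_{i,k})$. These and $\theta_i$ are continuous and nonincreasing in every curing rate. Let $\Lambda_{l|i}$ be the value of $R_l$ at this single-strain state. It equals $T_l$ if $T_i\leq1$, and otherwise
\begin{equation}\label{inv}
\Lambda_{l|i}=\sum_kp_{i,k}\frac{\psi_l(u_k)}{\psi_i(u_k)}.
\end{equation}

\begin{lemma}\label{invasion}
(i) $\bar I=0$ if and only if $T_i\leq1$ for all $i$.
(ii) If $T_i>1$ and $\Lambda_{l|i}<1$ for all $l\neq i$, then strain $i$ is the sole survivor.
(iii) For two strains $i,l$ and a regular control, $l\in A$ if and only if $\Lambda_{l|i}>1$.
\end{lemma}

\begin{proof}
Both conditions in (i) say that $\Theta=0$ is saturated. In (ii), the single-strain state is saturated. All saturated equilibria share its values $R_l<1$, so they coincide with it. In (iii), strain $l$ is absent exactly when the state of strain $i$ alone is saturated.
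\end{proof}

\section{Optimal Curing Strategies}\label{design}
\subsection{Bounds on the Optimal Effort}
For a fixed profile, each $T_i(u)$ is convex and decreases strictly to zero. Let $\bar u_i$ be the least $u\geq0$ with $T_i(u)\leq1$. Then $\bar u:=\max_i\bar u_i$ is the analogue of the fulfilling threshold of \cite{chen}.

\begin{lemma}\label{mono}
If $u,u'$ solve (OP1) at prices $\kappa>\kappa'$, then $u\leq u'$. If $c_2$ is the identity, then $\bar u$ is optimal at all sufficiently small prices.
\end{lemma}

\begin{proof}
Adding the two optimality inequalities gives $(\kappa-\kappa')(c_1(u')-c_1(u))\geq0$. For the second claim, efforts above $\bar u$ are never optimal, so assume $\bar u>0$ and choose $i$ with $T_i(\bar u)=1$. For $u<\bar u$, convexity and $R_i\leq1$ give
\begin{align*}
|T_i'(\bar u)|(\bar u-u)&\leq T_i(u)-R_i\\
&=\sum_kw_kk\psi_i(u_k)(1-S_k)\leq C\bar I(u),
\end{align*}
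with $C$ independent of $u$. The saving $\kappa(c_1(\bar u)-c_1(u))$ is at most $\kappa c_1'(\bar u)(\bar u-u)$, which is less than $\bar I(u)$ for small $\kappa$.
\end{proof}

\subsection{Selection among Similar Strains}
We call $(\zeta,\gamma)=(1,1)$ the \emph{reference strain} and omit its index. When $T>1$, define its \emph{treated share}
\[
\tau(\mathbf u):=\sum_kp_k\frac{u_k}{1+u_k}.
\]
This is the probability that the infection at the end of a random infected link is ended by the treatment. Given distinct $\tau_1,\dots,\tau_n\in(0,1)$, consider the strains
\begin{equation}\label{twins}
\zeta_i=1+\epsilon(2\tau_i-\tau_i^2),\qquad\gamma_i=1+2\epsilon\tau_i.
\end{equation}

\begin{lemma}\label{select}
Fix a network, a price, and either (OP1) with linear costs or (OP2). Suppose that every optimal control for the reference strain alone has $T>1$ and $|\tau-\tau_i|<|\tau-\tau_l|$ for all $l\neq i$. Then, for all small $\epsilon>0$, every optimal control for the strains \eqref{twins} leaves strain $i$ as the sole survivor.
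\end{lemma}

\begin{proof}
Take optimal controls along any sequence $\epsilon\to0$. They are bounded because $0\leq\bar I\leq1$, so we may assume that they converge to some $\mathbf u$. At $\epsilon=0$ the severity is that of the reference strain. By the continuity in Proposition \ref{state}, $\mathbf u$ is optimal for that strain. With $s=v/(1+v)$, we have
\[
(1+v)\psi_l(v)=1+\epsilon(2\tau_ls-\tau_l^2)+O(\epsilon^2)
\]
uniformly in $v\geq0$. Along the sequence, $T_i>1$ eventually, and \eqref{inv} gives
\[
\frac{\Lambda_{l|i}-1}{\epsilon}\to(\tau(\mathbf u)-\tau_i)^2-(\tau(\mathbf u)-\tau_l)^2<0.
\]
Lemma \ref{invasion}(ii) completes the proof.
\end{proof}

\subsection{Unrestricted Optimal Curing}
\begin{theorem}\label{free}
Let $i_1,\dots,i_m\in\{1,\dots,n\}$ be arbitrary. There are a network with $m+1$ degrees, $n$ strains of the form \eqref{twins}, and prices $\kappa_1>\dots>\kappa_m$ such that every solution of (OP2) at price $\kappa_j$ leaves strain $i_j$ as the sole survivor.
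\end{theorem}

\begin{proof}
Give weight $\eta$ to each degree $k_j=16^j$, $1\leq j\leq m$, and weight $1-m\eta$ to $K=\lceil1/\eta\rceil$. We first fix $\kappa$ and study any optimal control for the reference strain as $\eta\to0$. With $D_k:=\theta+(1+u_k)/k$, the objective divided by $\langle k\rangle$ is
\[
G=\sum_k\frac{w_k}{k}\Big(\kappa u_k+\frac{\theta}{D_k}\Big).
\]
Since $G\leq G(0)\leq\sum_kw_k/k=O(\eta)$, we get $u_K/K\to0$. Hence $T>1$, and \eqref{solo} gives $1\geq\theta\geq w_K-(1+u_K)/K\to1$. Implicit differentiation of \eqref{solo} yields
\begin{gather*}
\frac{\partial G}{\partial u_k}=\frac{w_k}{k}\Big(\kappa-\frac{\theta/k+\mu}{D_k^2}\Big),\\
\mu:=\frac{\sum_{l\in\mathcal K}(w_l/l)(D_l-\theta)/D_l^2}{\sum_{l\in\mathcal K}w_l/D_l^2}.
\end{gather*}
The denominator of $\mu$ is at least $(\sum_lw_l/D_l)^2=1$, so $0\leq\mu=O(\eta)$. The first-order conditions are equivalent to
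\[
u_k=\Big(k\sqrt{(\theta/k+\mu)/\kappa}-k\theta-1\Big)_+.
\]
Thus $u_K=0$ for small $\eta$, while $u_{k_j}\to\hat u_j:=(\sqrt{k_j/\kappa}-k_j-1)_+$. If $\hat u_j>0$, then $1/D_{k_j}\to\sqrt{\kappa k_j}$. Consequently,
\[
\frac{\tau}{\eta}\to F(\kappa):=\sum_{j=1}^m\sqrt{\kappa k_j}\,\frac{\hat u_j}{1+\hat u_j}.
\]

The function $F$ is continuous. At $\kappa=1/k_j$ only the terms with index below $j$ are nonzero, so $F<\sum_{r\geq1}4^{-r}=1/3$. At $\kappa=1/(4k_j)$ the $j$th term alone is $(1-1/k_j)/2\geq15/32$.

Choose distinct $t_1,\dots,t_n\in(1/3,15/32)$, and then $\kappa_j\in(1/(4k_j),1/k_j)$ with $F(\kappa_j)=t_{i_j}$. These prices decrease in $j$. Fix $\eta$ small and put $\tau_i=\eta t_i$. Lemma \ref{select} then applies at each of the $m$ prices.
\end{proof}

\textit{Remark:} As the price falls, the operator starts treating one degree after another. The treated share rises when a class enters treatment, and falls as that class is cleared of infection. It therefore oscillates, and the surviving strain follows it.

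\section{Equilibria Switching via Targeted Curing}\label{switch}
We now turn to (OP1).

\begin{theorem}\label{main}
For all $n\geq2$ and $\alpha\in\mathbb R$, $N(n,\alpha)$ is given by \eqref{table}. The infinite values hold already for linear costs. The finite values are attained with $c_1(u)=u^2$ and $c_2$ the identity.
\end{theorem}

The four subsections below treat the cases in turn, and the proof is assembled at the end of the section.

\subsection{Uniform Curing}
\begin{proposition}\label{uniform}
$N(n,0)=n$.
\end{proposition}

\begin{proof}
Here $R_i=\psi_i(u)\sum_kw_kkS_k$. At a regular $u<\bar u$, the survivor is therefore the unique minimizer of $(\gamma_i+u)/\zeta_i$. Each of these $n$ lines is strictly lowest on an interval, possibly empty, and $A=\emptyset$ for $u\geq\bar u$. Lemma \ref{mono} gives $N(n,0)\leq n$.

Conversely, take $\mathcal K=\{2n+1\}$ and $(\zeta_i,\gamma_i)=(i,i^2)$. Strain $i$ is the sole survivor at $u=i^2$. The severity
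\[
\bar I(u)=\Big(1-\frac{\min_i(i+u/i)}{2n+1}\Big)_+
\]
is convex, and strictly decreasing on $[0,\bar u]$. So each $u\in(0,\bar u]$ is the unique minimizer of $\kappa u^2+\bar I(u)$ for some $\kappa>0$.
\end{proof}

\subsection{Two Strains under Sublinear Curing}
A profile is \emph{sublinear} if $a_k$ is nondecreasing and $a_k/k$ is nonincreasing on $\mathcal K$. Examples are $k^\alpha$ with $0\leq\alpha\leq1$, $\ln(1+k)$, and $\min(k,k_0)$.

\begin{theorem}\label{three}
Let $n=2$ and $\gamma_1\leq\gamma_2$, and let the profile be sublinear. On every network, as $u$ increases through regular efforts, $A(u)$ follows the order
\[
\{1\}\to\{1,2\}\to\{2\}\to\emptyset,
\]
possibly omitting some stages. Hence every optimal path has at most three switches.
\end{theorem}

\begin{proof}
Fix $i$ and $u<u'<\bar u_i$, and mark quantities at $u'$ by a prime. The denominator of $p_{i,k}$ in \eqref{solo} changes by
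\[
\theta_i'-\theta_i+\frac{(u'-u)a_k}{\zeta_ik},
\]
which is nonincreasing in $k$. So $p'_{i,k}-p_{i,k}$ is nonpositive up to some degree and nonnegative beyond it. These differences sum to zero. Therefore
\begin{equation}\label{dom}
\sum_kp'_{i,k}g_k\geq\sum_kp_{i,k}g_k
\end{equation}
for every nondecreasing sequence $(g_k)$.

The ratio $\rho:=\psi_2/\psi_1$ is nondecreasing because $\gamma_1\leq\gamma_2$. Hence $\rho(ua_k)$ is nondecreasing in both $u$ and $k$. By \eqref{inv} and \eqref{dom}, $\Lambda_{2|1}$ is nondecreasing on $[0,\bar u_1)$. In the same way, $\Lambda_{1|2}$ is nonincreasing on $[0,\bar u_2)$. It is continuous and equals $T_1$ on $[\bar u_2,\infty)$, so it is nonincreasing everywhere.

By Lemma \ref{invasion}(iii), strain 1 survives on an initial segment of the regular efforts. This segment lies in $[0,\bar u_1)$, so within it strain 2 stays once it has appeared. Beyond it, $A=\{2\}$ for $u<\bar u$ and $A=\emptyset$ for $u\geq\bar u$. The last claim follows from Lemma \ref{mono}.
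\end{proof}

\textit{Remark:} Roughly, treatment starts to affect selection in class $k$ at effort $1/a_k$, and clears the class at effort $k/a_k$. Sublinearity says that the intervals $[1/a_k,k/a_k]$ are nested. For $\alpha\notin[0,1]$ they can be disjoint, and each class can then host a separate round of competition.

\subsection{Superlinear and Decreasing Profiles}
Let $a_k=k^\alpha$ with $\alpha\notin[0,1]$. Fix an integer $b\geq3$ with $b(\alpha-1)\geq\alpha+3$ if $\alpha>1$, and with $b|\alpha|\geq|\alpha|+4$ if $\alpha<0$. For a large integer $L$ and $1\leq j\leq m+1$, let
\[
k_j:=L^{b^{m+1-j}}\ \ (\alpha>1),\qquad k_j:=L^{b^{j-1}}\ \ (\alpha<0).
\]
In both cases $k_j\geq L$ and
\begin{equation}\label{sep}
k_j^{1-\alpha}k_l^{\alpha}\leq L^{-3}\quad\text{for }j<l.
\end{equation}
We index classes by $j$ in place of $k_j$.

We begin with prescribed strains. Call strain $i$ \emph{selectable} if there is $v_i>0$ with $\psi_i(v_i)>\psi_l(v_i)$ for all $l\neq i$.

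\begin{theorem}\label{replay}
Let $\alpha\notin[0,1]$, fix any strains, and let $i_1,\dots,i_m$ be selectable. There are a network with $m$ degrees and efforts $u^1<\dots<u^m$, not necessarily optimal, such that strain $i_j$ is the sole survivor at $u^j$.

If $\alpha<0$, one can take the degrees $k_0L^{j-1}$ with probabilities proportional to $L^{-2j}$, where $k_0$ and $L$ depend only on $\alpha$ and the strains.
\end{theorem}

\begin{proof}
The ratios $\psi_l/\psi_i$ are bounded. By \eqref{inv} and Lemma \ref{invasion}(ii), there is $\delta\in(0,1)$ with the following property. A selectable strain $i$ is the sole survivor whenever $T_i>1$ and $p_{i,\cdot}$ puts mass at least $1-\delta$ on a class cured at rate $v_i$.

Use $k_1,\dots,k_m$ with $w_j\propto(\delta/2)^j$, and put $u^j=v_{i_j}k_j^{-\alpha}$. These efforts increase in $j$ for large $L$. Fix $j$ and $i=i_j$, and let $L\to\infty$. At $u^j$, \eqref{sep} gives $d_{i,l}\to\infty$ for $l<j$ and $d_{i,l}\to0$ for $l\geq j$. Thus $T_i\to\infty$ and $\theta_i\to\sum_{l\geq j}w_l$, so that
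\[
p_{i,j}\to\frac{w_j}{\sum_{l\geq j}w_l}\geq1-\delta/2.
\]

For the second statement, take instead $k_j=k_0L^{j-1}$ with $L\geq2$, where $k_0\psi_i(v_i)\geq4$ for all selectable $i$. Define $u^j$ by the same formula. The products $w_lk_l$ have a common value $c\in[k_0/2,k_0]$. At $u^j$ we have $T_i\geq c\psi_i(v_i)\geq2$ and
\[
p_{i,l}=\frac{c}{k_l\theta_i+1/\psi_i(u^jk_l^\alpha)}.
\]
From $p_{i,j}\leq1$ we get $k_j\theta_i\geq c/2$. Hence $p_{i,l}\leq2L^{j-l}$ for $l>j$. Also $p_{i,l}\leq(k_0\zeta_i/v_i)L^{\alpha(j-l)}$ for $l<j$. For large $L$, independently of $m$, these bounds sum to less than $\delta$ and the efforts increase.
\end{proof}

\textit{Remark:} Up to constant factors, the second network has the tail of the scale-free law $P(k)\sim k^{-3}$. With two selectable strains, the number of replacements on it grows in proportion to the logarithm of the largest degree.

For similar strains, the efforts can be made optimal.

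\begin{theorem}\label{outside}
Let $\alpha\notin[0,1]$ and $i_1,\dots,i_m\in\{1,\dots,n\}$. There are a network with $m+1$ degrees, $n$ strains of the form \eqref{twins}, and prices $\kappa_1>\dots>\kappa_m$ such that every solution of (OP1) with linear costs at price $\kappa_j$ leaves strain $i_j$ as the sole survivor.
\end{theorem}

\begin{proof}
Use the degrees of \eqref{sep}. Give weight $w:=1/(3m)$ to $k_1,\dots,k_m$ and weight $2/3$ to $k_{m+1}$. Choose distinct $\tau_1,\dots,\tau_n\in(0,w)$. Fix $j\leq m$, put $W:=\sum_{l>j}w_l\geq2/3$, and consider the reference strain at effort $u=tk_j^{1-\alpha}$.

\emph{Step 1: the limiting problem.} Let $L\to\infty$. By \eqref{sep}, the classes $l>j$ have curing rates at most $tL^{-3}$, and the classes $l<j$ have $d_l\geq tk_jL^3$. Class $j$ has curing rate $tk_j$. So, locally uniformly in $t>0$, \eqref{solo} tends to $w/(\theta+t)+W/\theta=1$, and $\tau$ tends to $y:=w/(\theta+t)$. Equivalently,
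\begin{equation}\label{param}
\theta=\frac{W}{1-y},\quad t=\frac wy-\frac W{1-y},\quad0<y<\frac{w}{w+W}.
\end{equation}

If $\alpha<0$, normalize the severity as
\[
f_L(t):=\frac{k_j\bar I}{\langle k\rangle}=\sum_l\frac{k_j}{k_l}\frac{w_l\theta}{\theta+d_l}.
\]
Only the term $l=j$ survives, and the limit is $f=\theta y=Wy/(1-y)$. By \eqref{param}, $t=w-W+wW/f-f$.

If $\alpha>1$, put $f_L(t):=L(\bar I-1)$. All but a fraction $L^{-2}$ of the nodes have degree $k_{m+1}=L$, and in that class $LS=Ld/(\theta+d)\to1/\theta$. Hence $f_L\to f=(y-1)/W$. Moreover,
\[
\frac{d^2t}{dy^2}=\frac{2w}{y^3}-\frac{2W}{(1-y)^3}>0,
\]
because $y/(1-y)<w/W<1$.

In both cases $t$ is a strictly convex function of $f$ with negative derivative, and $f$ extends continuously to $t=0$. Let $t^*>0$ correspond to $y=\tau_{i_j}$. There is then $\lambda>0$ such that $t^*$ is the unique minimizer of $\lambda t+f(t)$ on $[0,\infty)$.

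\emph{Step 2: convergence of minimizers.} Minimizing $\lambda t+f_L(t)$ is (OP1) with linear costs at some price $\kappa_j$. Its minimizers $t_L$ are bounded. For $\alpha<0$, this follows from $f_L\geq0$ by comparison with $t^*$. For $\alpha>1$, the bounds $-L\leq f_L\leq0$ first give $t_L\leq L/\lambda$. The curing rate of class $m+1$ then tends to zero, so $\theta\geq2/3-o(1)$ and $f_L(t_L)\geq-2$. Thus $t_L\leq2/\lambda$.

Let $t_0$ be a limit point of $t_L$. Each $f_L$ is nonincreasing, so $\lambda t_0+f(s)\leq\lambda t^*+f(t^*)$ for every $s>t_0$. Letting $s\downarrow t_0$ gives $t_0=t^*$. Therefore the treated share of every minimizer tends to $\tau_{i_j}$.

\emph{Step 3: conclusion.} Fix $L$ large. The optimal efforts increase strictly with $j$, since $(k_{j+1}/k_j)^{1-\alpha}\to\infty$. The prices thus decrease by Lemma \ref{mono}, and Lemma \ref{select} applies at each of them.
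\end{proof}

\subsection{Three Strains under Sublinear Curing}
Let $0<\alpha\leq1$. We use the degrees $k_j=L^j$, $1\leq j\leq M$, each of weight $1/M$, and now write $v_j:=uL^{\alpha j}$ for their curing rates. The strains are
\begin{gather*}
(\zeta_1,\gamma_1)=(1,1),\qquad(\zeta_3,\gamma_3)=(2,4),\\
\gamma_2=2,\qquad\frac1{\zeta_2}=\frac23+\frac1{300M}.
\end{gather*}
For $M\geq3$, every $u>0$ is regular by Proposition \ref{state}, and $u=0$ is regular by Lemma \ref{invasion}(ii).

The ratios $\rho_i:=\psi_i/\psi_1$ are continuous and nondecreasing on $[0,\infty]$. At the saturated equilibrium, put $Y(v):=\sum_i\Theta_i\rho_i(v)$ and
\[
\pi_j:=\frac{k_jS_j}{M(1+v_j)}=\frac{1}{M\,[(1+v_j)/k_j+Y(v_j)]}.
\]
Then $R_i=\sum_j\pi_j\rho_i(v_j)$, and in particular $\pi_j\leq1$. With $\varphi(v):=8(1+v)/((2+v)(4+v))$, direct calculation gives
\begin{align}
\tfrac43(R_1-R_3/2)&=\sum_j\frac{4\pi_j}{4+v_j},\label{e1}\\
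4(R_2/\zeta_2-R_3/2)&=\sum_j\pi_j\varphi(v_j),\label{e2}\\
R_1-R_2/\zeta_2&=\sum_j\frac{\pi_j}{2+v_j},\label{e3}\\
\frac{R_2}{\zeta_2}-\frac{R_1+R_3}{3}&=\sum_j\frac{\pi_jv_j}{(2+v_j)(4+v_j)}.\label{e4}
\end{align}
Let $h:=L(1-\bar I)$. Since $(1+v_j)/k_j$ is nonincreasing in $j$, every $S_j$ is at most $M(1+v_1)/L$. Hence
\begin{equation}\label{hbound}
0\leq h\leq M(1+v_1).
\end{equation}

Take any sequence $L\to\infty$ with efforts such that $v_1\to0$. Along a subsequence, $\Theta$ converges and each $v_j$ converges in $[0,\infty]$. We call the result a \emph{limit state} and keep the notation. It satisfies \eqref{e1}--\eqref{e4} and $R_i\leq1$, with $R_i=1$ if $\Theta_i>0$. Since $(1+v_j)/k_j\to0$ and $P(k_1)\to1$, it also satisfies
\[
\pi_j=\frac1{MY(v_j)},\qquad h=M\pi_1=\frac1{Y(0)}.
\]
So $\pi_j\leq h/M$, with equality if $v_j=0$. Also $\Theta\neq0$, because $\pi_j\leq1$. Let $H(x):=2M/(3x)$.

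\begin{lemma}\label{ladder}
In a limit state, $h=1$ if only $\Theta_1$ is positive, and $h=2$ if only $\Theta_3$ is positive. In all cases,
\[
h\geq\min\Big\{2,\,H\Big(\sum_j\varphi(v_j)\Big)\Big\}.
\]
The same holds if strain 2 is deleted from the model.
\end{lemma}

\begin{proof}
If only $\Theta_i$ is positive, then $1=R_i=1/\Theta_i$, so $h=1/\rho_i(0)$. If $\Theta_1>0$, then \eqref{e1} is at least $2/3$. If $\Theta_2>0$, then \eqref{e2} is at least $2/3$. Since $\varphi(v)\geq4/(4+v)$ and $\pi_j\leq h/M$, either case gives $(h/M)\sum_j\varphi(v_j)\geq2/3$. In the remaining case $h=2$.
\end{proof}

\begin{theorem}\label{third}
Let $0<\alpha\leq1$, $m\geq1$ and $M=3m+6$, and let $L$ be large. For the above network and strains, there are prices $\kappa_1>\dots>\kappa_{2m}$ such that, under every solution of (OP1) with linear costs at price $\kappa_r$, strain 2 survives if and only if $r$ is even.
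\end{theorem}

\begin{proof}
There are $m$ integers $q$ with $M/3+1<q<2M/3$. Each has $1<H(q)<H(q-1)<2$. Put $\Delta:=H(q-\frac12)-H(q)$, and consider the objectives
\[
L^{\alpha/4}v_q-h\qquad\text{and}\qquad\frac{\Delta}{24}v_q-h.
\]
They correspond to the prices $L^{\alpha(q+1/4)-1}$ and $\Delta L^{\alpha q-1}/24$. For large $L$, these prices interlace as $q$ decreases. We show that strain 2 is absent at the first and present at the second.

At a minimizer, either objective is nonpositive, by comparison with $u=0$. By \eqref{hbound} and $q\geq2$, this forces $v_1\to0$ and keeps the first term bounded. It thus suffices to examine limit states of minimizers.

\emph{First price.} The effort $L^{-\alpha(q+1/2)}$ has vanishing cost. It gives $v_j\to0$ for $j\leq q$ and $v_j\to\infty$ for $j>q$. By Lemma \ref{ladder} and optimality, every limit state of minimizers has $h\geq H(q)$. It also has $v_j=0$ for $j\leq q$. So \eqref{e3} is at least $qh/(2M)\geq1/3$, and $R_2\leq2\zeta_2/3<1$. Strain 2 is therefore absent for large $L$.

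\emph{Second price.} We compare with the effort for which $v_q=12$. Since $\varphi(12)<1/2$, Lemma \ref{ladder} shows that its limit states have $h\geq H(q)+\Delta$. Hence every limit state of minimizers, with $v:=v_q<\infty$, satisfies
\begin{equation}\label{gain}
h\geq H(q)+\frac\Delta2+\frac{\Delta v}{24},
\end{equation}
and it has $v_j=0$ for $j<q$.

Suppose that $\Theta_2=0$. Since $h>1$, we have $\Theta_3>0$, so \eqref{e1} is at most $2/3$. From $Y(v)/Y(0)\leq\rho_3(v)/\rho_3(0)$ we get
\begin{equation}\label{piq}
\pi_q\geq\frac hM\cdot\frac{4+v}{4(1+v)}.
\end{equation}
The first $q$ terms of \eqref{e1} now give
\begin{equation}\label{loss}
h\leq H\Big(q-\frac v{1+v}\Big)\leq H(q-1)<2.
\end{equation}
Thus $\Theta_1>0$ as well, and $R_1=R_3=1$.

By convexity, $H(q-\frac14)\leq H(q)+\Delta/2$, so \eqref{gain} and \eqref{loss} imply $v\geq1/3$. Since
\[
H(q-1)-H(q)=\frac{2q-1}{q-1}\Delta\leq3\Delta,
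\]
they also imply $v\leq60$. On this range $(1+v)(2+v)/v\leq64$. By \eqref{e4}, \eqref{piq} and $h>1$,
\[
\frac{R_2}{\zeta_2}\geq\frac23+\frac{hv}{4M(1+v)(2+v)}\geq\frac23+\frac1{256M}>\frac1{\zeta_2}.
\]
This contradicts $R_2\leq1$. Strain 2 is therefore present for large $L$.
\end{proof}

The same family of networks shows that Theorem \ref{three} is sharp along optimal paths.

\begin{proposition}\label{sharp}
Let $0<\alpha\leq1$ and $M=2$, keep only strains 1 and 3, and let $L$ be large. Some optimal path for the objective $\kappa u^2+\bar I$ has three switches.
\end{proposition}

\begin{proof}
All efforts are regular, as before. We give four decreasing prices.

At a sufficiently high price, the optimal effort is close to zero. Since $\Lambda_{3|1}=1/2$ at $u=0$, we have $A=\{1\}$.

At $\kappa=L^{3\alpha-1}$, the operator minimizes $L^\alpha v_1^2-h$, and \eqref{hbound} forces $v_1\to0$. Comparison with $v_1=L^{-3\alpha/4}$ and Lemma \ref{ladder} give $h\geq H(1)=4/3$ in every limit state, so $\Theta_3>0$. Then \eqref{e1} gives $h\leq4/3$, so $\Theta_1>0$. Hence $A=\{1,3\}$.

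At $\kappa=L^{2\alpha-2}/4$, the objective is $(v_1/L)^2/4+\bar I$. If $v_1=L$, then $Y\leq2$ gives $1-S_1\leq2/3$, and the objective is at most $11/12+o(1)$. If $v_1\leq2$, it is at least $1-o(1)$ by \eqref{hbound}. Since $T_3\geq2L/(4+v_1)$, eradication requires $v_1\geq2L-4$, and this also costs at least $1-o(1)$. So a minimizer has $v_1>2$ and $\bar I>0$. Then $\rho_3>1$ in both classes, so $R_1<R_3\leq1$ and $A=\{3\}$.

At a sufficiently low price, Lemma \ref{mono} gives $A=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{uniform} covers $\alpha=0$. Theorem \ref{outside}, applied to alternating sequences, covers $\alpha\notin[0,1]$. Let $0<\alpha\leq1$. Theorem \ref{three} and Proposition \ref{sharp} cover $n=2$, and Theorem \ref{third} covers $n=3$. For $n>3$, add strains that have $T_i<1$ at $u=0$. They are absent from every saturated equilibrium and change nothing.
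\end{proof}

\section{Numerical Example}\label{example}
We illustrate the mechanism of Theorem \ref{replay} for $\alpha=2$. Take $(\zeta_1,\gamma_1)=(1,1)$ and $(\zeta_2,\gamma_2)=(2,4)$. Let $P(20)=200/203$ and $P(4000)=3/203$, so that the weights are $1/4$ and $3/4$. The curing rates are $u_k=v(k/20)^2$. Equation \eqref{solo} is then quadratic, and solving it gives the following rounded values.

\begin{center}
\begin{tabular}{c|l|c}
$v$ & Test & $A$\\\hline
$0$ & $T_1>1,\ \Lambda_{2|1}=0.5$ & $\{1\}$\\
$0.005$ & $\theta_2=0.957,\ \Lambda_{1|2}=0.86$ & $\{2\}$\\
$1$ & $\theta_1=0.170,\ \Lambda_{2|1}=0.89$ & $\{1\}$\\
$4$ & $\theta_2=0.060,\ \Lambda_{1|2}=0.79$ & $\{2\}$\\
$8$ & $T_1=0.56,\ T_2=0.85$ & $\emptyset$
\end{tabular}
\end{center}

Strain 2 first wins because the hubs are treated but still infected. Once the hubs are cleared, the competition moves to the lightly treated nodes of degree 20, and strain 1 returns. Strain 2 wins again when these nodes are treated heavily.

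The equilibrium is unique, continuous in $v$, and nonzero for $v\leq4$. Each replacement therefore passes through coexistence, and $A$ changes at least seven times as the effort grows. On the same network, any sublinear profile gives at most three changes.

\section{Conclusion}\label{concl}
We have determined the switching number of optimally cured competing epidemics in the DBMF model, for every power-law profile and every number $n\geq2$ of strains. Among these profiles, only uniform curing bounds the number of switches for three or more strains. For two strains, sublinear targeting adds at most one coexistence stage and never lets an eliminated strain return. With an exponent outside $[0,1]$, or with unrestricted optimal rates, every finite succession of sole survivors occurs in some system.

The unbounded cases are worst-case statements. They use widely separated degrees, and the strains on the optimal paths depend on the required number of switches. We leave open whether the number of switches of (OP2) is bounded over all networks for a fixed pair of strains. Another direction is to extend the analysis to networks with degree correlations.

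\end{document}
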